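\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\pass}{\mathbf{1}_{\mathrm{pass}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

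\title{\LARGE\bf A Clipped Variable-Metric Method that Learns\\ a Non-uniform Preconditioner for Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Newton methods are meant to remove ill-conditioning by learning a matrix that changes along the trajectory. Their guarantees under non-uniform smoothness instead deteriorate polynomially with the condition number of that matrix. We prove that a \emph{position-dependent} preconditioner for a non-convex objective can be learned with a number of queries that is polylogarithmic in the conditioning and of lower order in the accuracy. Suppose that $F$ is $(L_0,L_1)$-smooth, in a weak one-sided sense, with respect to an unknown matrix field $H(x)$ from a known $m$-dimensional linear space. Our method finds a point whose gradient has $H$-norm $\bigO(\epsilon)$ with $\bigO(L_0\Delta\epsilon^{-2})$ queries, plus a term of order $\mathrm{poly}(m,d,\log\kappa)\,\epsilon^{-1}$. Here $\Delta$ is the initial gap, $\kappa$ bounds the Euclidean smoothness, and the leading constant is universal. The method therefore undoes unknown nonlinear changes of variables, such as those that create narrow curved valleys. In fixed dimension it competes with all analytic preconditioners at once. We extend the result to stochastic objectives, and show that methods that do not use function values need $\Omega(\sqrt\kappa)$ queries.
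\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:obj}
\min_x\ F(x):=\E_{\xi}[l(x;\xi)],\qquad x\in\R^d,
\end{equation}
for a non-convex loss $l$. Empirical risk minimization and deterministic minimization are special cases. Stochastic quasi-Newton (SQN) methods move along $-H_kv_k$, where $v_k$ estimates the gradient and $H_k$ is learned during the run. They are used because a good $H_k$ removes ill-conditioning.

Their non-convex guarantees do not show this. Sun and Wei \cite{sw} analyze a clipped SQN method under the $(L_0,L_1)$-smoothness condition $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$ of \cite{zhang}. They obtain $\bigO(\epsilon^{-3}\lambda_M^2/\lambda_m^2)$ samples when $\lambda_mI\preceq H_k\preceq\lambda_MI$. This bound is smallest for $H_k=I$.

Moreover, $(L_0,L_1)$-smoothness lets the size of the curvature vary, whereas in hard problems its shape varies too. Consider the Rosenbrock valley
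\begin{equation}\label{eq:rosen}
F(u,v)=(u-1)^2+K^2(v-u^2)^2,\qquad K\gg1 .
\end{equation}
The steep direction turns along the valley floor, so no constant matrix makes \eqref{eq:rosen} well conditioned. A matrix that depends on the position does. This raises the question behind variable-metric methods: \emph{if a non-convex problem is well conditioned in some unknown position-dependent metric, can it be solved as if that metric were known?}

We give a positive answer, in terms of oracle complexity, for metrics from any finite-dimensional linear family. The starting point is a version of $(L_0,L_1)$-smoothness that is convex in the preconditioner, although $F$ is not convex.

\subsection{Related work}
\paragraph{Quasi-Newton methods in non-convex optimization}
The analyses in \cite{wang,fsqn,sw} recover the rates of SGD or Spider \cite{spider}, multiplied by functions of $\lambda_m$ and $\lambda_M$. With a Lipschitz Hessian, learned curvature improves the exponent of $\epsilon$ \cite{jmp,mp}. Those bounds are polynomial in Euclidean smoothness constants.

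\paragraph{Learning a preconditioner}
The closest work is multidimensional backtracking \cite{kunstner}. It runs a cutting-plane method over preconditioners and competes with the best constant diagonal matrix on strongly convex problems. We take from it the idea of cutting in the space of preconditioners. Online learning has also been used to choose preconditioners, with regret measured against a fixed one \cite{gao,hu}. Our comparator varies with $x$ and may be arbitrarily degenerate.

\paragraph{Non-uniform smoothness and known geometry}
Clipping and normalization handle a scalar smoothness factor that varies with $x$ \cite{zhang,mei,reis}. Riemannian and Bregman methods handle a varying matrix, but it has to be supplied \cite{boumal,bolte}. Our proof uses an entropy argument in the spirit of the Fisher information bounds for Langevin dynamics in \cite{bala}, and a volume argument for weighted hypotheses as in \cite{cover}.

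\subsection{Our contributions}
(1) We give a method that competes with the best field $H(x)$ in a given linear space (Theorem~\ref{thm:main}). The leading term of its complexity is $L_0\Delta/\epsilon^2$ times a universal constant. Conditioning enters only the lower-order term, and only through its logarithm. (2) We extend the guarantee to all analytic fields in fixed dimension and to stochastic objectives (Corollaries~\ref{cor:analytic} and~\ref{cor:stoch}). (3) We show that polynomial dependence on conditioning is unavoidable for methods that see only derivatives, as the method of \cite{sw} does (Theorem~\ref{thm:lower}).

Table~\ref{tab} compares the guarantees. We know of no earlier result that competes with an unknown position-dependent metric on non-convex problems at a cost polylogarithmic in the conditioning. Our results count queries. Between queries the method solves an elliptic equation, and we do not claim that it runs in polynomial time.

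\begin{table}[h]
\centering\small
\caption{Preconditioners with which different methods provably compete}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Objective & Comparator & Cost of conditioning\\
\midrule
ClippedSQN \cite{sw} & non-convex & identity & polynomial\\
Online scaling \cite{gao} & convex & constant matrix & polynomial\\
Backtracking \cite{kunstner} & strongly convex & constant diagonal matrix & logarithmic\\
This paper & non-convex & position-dependent matrix & polylogarithmic\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We work on a closed ball $\X=\{\|x\|\le R\}$ containing the initial point $x_0$. A query at $x$ returns $F(x)$ and $\nabla F(x)$.

\subsection{Optimality condition}
A \emph{field} is a $C^1$ map $H$ from $\X$ to the symmetric positive semidefinite $d\times d$ matrices. For a vector $g$ attached to a point $x$, we write $\|g\|_H=\sqrt{g^TH(x)g}$. Inequalities between fields are pointwise.

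\begin{definition}
A random point $\tilde x$ is \emph{$\epsilon$-stationary with respect to $H$} if $\E\|\nabla F(\tilde x)\|_H\le\epsilon$.
\end{definition}

For $H=I$ this is the criterion of \cite{sw}. In general it measures the gradient in the metric $H^{-1}$.

\subsection{$(L_0,L_1)$-smoothness in a variable metric}
\begin{assumption}\label{as:F}
$F\in C^2(\X)$, $F\ge F(x_0)-\Delta$ on $\X$, and $F\ge F(x_0)+\Delta$ on $\partial\X$.
\end{assumption}

Let $\D=\{x\in\X:F(x)<F(x_0)+\Delta\}$.

\begin{definition}\label{def:adm}
A field $H$ is \emph{admissible}, with constants $(L_0,L_1,G)$, if on $\D$
\begin{equation}\label{eq:adm}
\dv(H\nabla F)\le L_0+L_1\|\nabla F\|_H\qquad\text{and}\qquad\|\nabla F\|_H\le G .
\end{equation}
\end{definition}

For constant $H$ the divergence equals $\tr(H\nabla^2F)$. So \eqref{eq:adm} bounds only the trace of the preconditioned Hessian, and only from above. The divergence and $\|\nabla F\|_H^2$ are linear in $H$, and $\|\nabla F\|_H$ is concave in $H$. Hence \emph{the admissible fields form a convex set}.

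\subsection{Examples with admissible fields}
Any change of variables that makes $F$ smooth in the sense of \cite{sw} yields an admissible field.

\begin{proposition}\label{prop:ex}
Let $F=h\circ\Phi$, where $\Phi\in C^2(\X;\R^d)$ has an invertible Jacobian $D\Phi$. Let $h\in C^2(\R^d)$ satisfy $\inf h\ge F(x_0)-\Delta$ and
\[
\|\nabla h(y)-\nabla h(y')\|\le(\ell_0+\ell_1\|\nabla h(y)\|)\|y-y'\|\quad\text{for all }y,y'.
\]
Put $H=(D\Phi^TD\Phi)^{-1}$ and $\ell_2=\sup_\X\big\|\nabla\log|\det D\Phi|\big\|_H$. Then $\|\nabla F\|_H=\|\nabla h\|\circ\Phi$, and $H$ is admissible with
\[
L_0=d\ell_0,\qquad L_1=d\ell_1+\ell_2,\qquad G=2\sqrt{\ell_0\Delta}+4\ell_1\Delta .
\]
\end{proposition}

For example, let $(u,v)=Sx$ and $\Phi(x)=(u,K(v-P(u)))$. The invertible matrix $S$, the number $K$, and the polynomial map $P$ of degree $q\ge1$ may all be unknown. Then $F$ is a general smooth non-convex function squeezed into a curved valley of width $1/K$. Here $\ell_2=0$, and the entries of $H$ are polynomials of degree at most $2q-2$. Such matrices form a space of dimension $\bigO(d^{2q})$.

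For \eqref{eq:rosen} with $x_0=(-1,1)$, this field has $\dv(H\nabla F)=4$ and $\|\nabla F\|_H^2=4F$. Stationarity with respect to it therefore means near-optimality. In contrast, a constant field that is admissible with $L_1=0$ has norm $\bigO(L_0/K^2)$, as \eqref{eq:adm} at $(0,0)$ and $(1,1)$ shows. For large $K$, the point $x_0$ is already stationary with respect to every such constant field.

\section{A Clipped Variable-Metric Method}
The method knows $\X$, $x_0$, the constants $L_0,L_1,G,\Delta$, and an accuracy $\epsilon\le G$. It also knows an $m$-dimensional linear space $\V$ of smooth symmetric-matrix-valued maps on $\X$ that contains the constant $I$. All other quantities are absorbed in one crude bound, of which only the logarithm will matter.

\begin{assumption}\label{as:kappa}
A known number $\kappa\ge\max\{10^3,d,m,L_1\}$ satisfies $\|\nabla F\|,\|\nabla^2F\|\le\kappa$ on $\X$, $1\le R\le\kappa$, and $L_0,G,\Delta,\epsilon\in[1/\kappa,\kappa]$.
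\end{assumption}

The candidate preconditioners form the convex body
\[
\Hs=\{H\in\V:\ 0\preceq H\preceq\kappa I,\ \ \|\partial_iH\|\le\kappa\text{ on }\X\text{ for all }i\}.
\]
Let $\vol$ be Lebesgue measure on $\V$, normalized so that $\vol\Hs=1$. Set
\begin{equation}\label{eq:params}
\Lambda=9\log\kappa,\qquad N=\lceil7m\log\kappa\rceil,\qquad
W=\min\Big\{\Delta,\ \frac{\epsilon^2}{10^3L_0},\ \frac{\epsilon}{10^3L_1\sqrt\Lambda}\Big\}\in[\kappa^{-4},\kappa].
\end{equation}
The number $W$ is the decrease that one step aims for.

A straight step would leave a curved valley, so we draw the next point from a diffusion. Given $x_k$, let $\nu_0$ be a smooth positive probability density on $\X$ with
\begin{equation}\label{eq:nu0}
\E_{\nu_0}\|X-x_k\|\le\kappa^{-6},\qquad \nu_0\le\kappa^{8d}/|\X| .
\end{equation}
For instance, take $\delta=\kappa^{-7}/4$ and mix a nearly uniform bump on $x_k+\delta(\X-x_k)$ with weight $\delta$ of the uniform density. Given a smooth positive definite field $H_k$, let $\nu$ solve
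\begin{equation}\label{eq:pde}
\nu-(W/\epsilon)^2\dv(H_k\nabla\nu)=\nu_0\ \text{ in }\X,\qquad H_k\nabla\nu\ \text{ tangent to }\partial\X .
\end{equation}
By classical elliptic theory \cite[Chapters 3 and 6]{gt}, $\nu$ exists, is smooth on $\X$, and lies between $\min\nu_0$ and $\max\nu_0$. Integrating \eqref{eq:pde} shows that it is a probability density. We also use the reweighted density $\pi$ defined by
\begin{equation}\label{eq:pi}
p=-\frac W\epsilon\nabla\log\nu,\qquad\omega=1+\|p\|_{H_k}^2,\qquad\bar\omega=\E_\nu\omega,\qquad\pi=\omega\nu/\bar\omega .
\end{equation}
None of these objects requires a query.

Algorithm~\ref{alg:main} keeps a measure $\mu$ on the candidates and uses its barycenter as $H_k$. Occasionally it calls Algorithm~\ref{alg:cut} of the next section to discard candidates. We write $Q\ge2$ for a bound on the number of queries in one such call.

\begin{algorithm}[h]
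\caption{Clipped Variable-Metric Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $\K=\Hs$, $\mu=\vol$ restricted to $\Hs$, and an empty list. Query $x_0$.
\FOR{$k=0,1,\dots$ until the list has $N$ points}
\STATE Let $H_k$ be the barycenter of $\mu$. Form $\nu$ and $\pi$ by \eqref{eq:nu0}--\eqref{eq:pi}.
\IF{an independent coin with bias $1/Q$ shows heads}
\STATE Get $\C$ from Algorithm~\ref{alg:cut}. Replace $\K$ by $\K\cap\C$, restrict $\mu$ to $\K$, and set $x_{k+1}=x_k$.
\STATE If $\vol\K<e^{-N}$, stop and output $x_0$.
\ELSE
\STATE Draw $X\sim\nu$ and $X'\sim\pi$, and query both. Let $x_{k+1}$ minimize $F$ over $\{x_k,X,X'\}$.
\STATE If $\|\nabla F(X)\|_{H_k}\le\epsilon$, append $X$ to the list and multiply $\mu(dH)$ by $\exp(\|\nabla F(X)\|_H/\epsilon)$.
\ENDIF
\ENDFOR
\STATE {\bf Output:} a uniformly random point $\tilde x$ of the list.
\end{algorithmic}
\end{algorithm}

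The barycenter is an interior point of $\Hs$. Hence $H_k-\delta I\succeq0$ for some $\delta>0$, as \eqref{eq:pde} requires.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:F} and~\ref{as:kappa} hold. For every admissible $H\in\Hs$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla F(\tilde x)\|_H\le4\epsilon .
\]
The expected number of queries is at most a universal constant times
\[
\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta\sqrt{\log\kappa}+G\,m^3d^{3/2}\log^7\kappa}{\epsilon}.
\]
\end{theorem}

\begin{remark}
The order $\epsilon^{-2}$ cannot be improved, even if $H=I$ is known to be admissible. Zhou, Liu and Suzuki \cite{zls} prove that randomized methods with values and gradients need $\Omega(\epsilon^{-2})$ queries on $1$-smooth functions with gap $1$ in dimension $7$. Their instances are $C^2$, with sublevel sets of radius polynomial in $1/\epsilon$. Note that our $L_0$ bounds a trace, which accounts for the factor $d$ in Proposition~\ref{prop:ex}.
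\end{remark}

In fixed dimension, analyticity can replace knowledge of the space $\V$.

\begin{corollary}\label{cor:analytic}
Fix $d$ and $\varrho>0$, and let $\kappa$ be large enough in terms of them. There is a space $\V$ with $m=\bigO_{d,\varrho}(\log^d\kappa)$ for which, under the assumptions of Theorem~\ref{thm:main}, the following holds. Let $H$ be any admissible field with $\|\partial_iH\|\le\kappa$ on $\X$. Suppose it extends holomorphically, with norm at most $\kappa$, to the complex $\varrho R$-neighborhood of $[-R,R]^d$. Then $\E\|\nabla F(\tilde x)\|_H\le6\epsilon$.
\end{corollary}

For \eqref{eq:obj} we use a sample-wise condition, as \cite{sw} does to control $H_k$.

\begin{corollary}\label{cor:stoch}
Let $F$ satisfy Assumption~\ref{as:F} and $F\ge F(x_0)-\Delta/2$. Let each $l(\cdot;\xi)$ be $C^2$, with $|l-F|\le\sigma_0$ and $\|\nabla l\|,\|\nabla^2l\|\le\kappa$ on $\X$. Suppose $H\in\Hs$ satisfies, on $\D$ and for all $\xi$,
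\[
\dv(H\nabla l)\le\gamma_0+\gamma_1\|\nabla l\|_H,\qquad\|\nabla l-\nabla F\|_H\le\sigma,\qquad\|\nabla F\|_H\le G .
\]
Run Algorithm~\ref{alg:main} on the average loss of one batch $\mathcal S$, with constants $(\gamma_0+2\gamma_1\sigma,\gamma_1,G+\sigma)$ and gap $3\Delta/4$, and with $\kappa$ as in Assumption~\ref{as:kappa} for these constants. For some batch size
\[
|\mathcal S|=\bigO\big((1+\sigma^2/\epsilon^2+\sigma_0^2/\Delta^2)\,d\log\kappa\big),
\]
with probability at least $1-\kappa^{-3}$ over $\mathcal S$, we have $\E[\|\nabla F(\tilde x)\|_H\mid\mathcal S]\le5\epsilon$ and the query bound of Theorem~\ref{thm:main} holds.
\end{corollary}

The $\epsilon^{-2}$ sample size comes from the standard device of uniform convergence \cite{mbm}. The new point is that neither samples nor queries grow polynomially with $\kappa$. Each query uses the whole batch, so the number of single-sample evaluations has order $\epsilon^{-4}$, compared with $\epsilon^{-3}$ in \cite{sw}.

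\section{Generating $H_k$ by Convex Cuts}
Suppose that the current field yields neither descent nor a small gradient. We must then find a convex set that contains the admissible fields and excludes the current one. Testing \eqref{eq:adm} at random points does not suffice, because the violations may lie in walls of width $\kappa^{-\Omega(1)}$. We test an integrated form of \eqref{eq:adm} instead, and search for the walls by bisection.

Throughout this section we fix $k$ and write $\bar H=H_k$ and $c=F(x_k)\le F(x_0)$.

\subsection{An integrated form of admissibility}
We clip the objective at the level $c+W$. Define
\[
z=\frac{(c+W-F)_+}{W},\qquad\psi(z)=\min\Big\{\frac z2,1\Big\}+\frac{\log(1+z)}\Lambda,\qquad f=-\int_0^z\psi(s)\,ds .
\]
We regard $\psi=\psi(z)$ and the left derivative $\psi'=\psi'(z)$ as functions on $\X$, with $\psi'=0$ where $z=0$. Both vanish outside $\D$. Since $z\le1+\kappa^5$,
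\begin{equation}\label{eq:psi}
0\le\psi\le2,\qquad \frac1{\Lambda(1+z)}\le\psi'\le1\ \text{ if }z>0,\qquad\psi'\ge\frac12\ \text{ if }0<z\le2 .
\end{equation}
We use the normalized quantities
\[
g=\nabla F/\epsilon,\qquad\alpha=\|g\|_{\bar H},\qquad\beta=\|p\|_{\bar H},\qquad\lambda=L_1W/\epsilon\le10^{-3}\Lambda^{-1/2}.
\]
Thus $\omega=1+\beta^2$ and $\beta+\lambda\le\omega$. The first lemma is an inequality of Caccioppoli type. It involves only first derivatives of $F$.

\begin{lemma}\label{lem:weak}
Every admissible $H$ satisfies $\E_\nu\big[\psi\,g^THp+\psi'\|g\|_H^2-\lambda\psi\|g\|_H\big]\le0.002$.
\end{lemma}

At $H=\bar H$ the first term is a derivative along a curve. The vector field $v=(W/\epsilon)\bar Hp$ is smooth and tangent to $\partial\X$, so its flow stays in $\X$. Let $\gamma_0\sim\nu_0$ and $\dot\gamma_t=v(\gamma_t)$, and let $\tau$ be an independent exponential time with mean $1$. Write $\Prob_0$ and $\E_0$ for the law of $(\gamma,\tau)$. Then
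\[
\tfrac{d}{dt}f(\gamma_t)=D(\gamma_t),\qquad\text{where } D:=\psi\,g^T\bar Hp .
\]

\begin{lemma}\label{lem:flow}
We have $\bar\omega\le d\Lambda$. For every bounded measurable $\varphi$,
\[
\E_\nu\varphi=\E_0\,\varphi(\gamma_\tau)=\E_0\int_0^\tau\varphi(\gamma_t)\,dt .
\]
\end{lemma}

The bound on $\bar\omega$ uses neither the eigenvalues nor the derivatives of $\bar H$. This is why conditioning costs only logarithms.

\subsection{The cutting procedure}
Set
\[
M=12N,\quad\Gamma=\frac{4G}\epsilon,\quad\eta=\frac1{10^3\Lambda\sqrt d},\quad B=3M\Gamma d\Lambda,\quad n=\Big\lceil\frac{250MB\Lambda}\eta\Big\rceil .
\]
Given $(\gamma,\tau)$, define the weight of a time interval $J$ by $|J|=\int_J\omega(\gamma_t)\,dt$. Split $[0,\tau]$ recursively into halves of equal weight. Stop at \emph{leaves}, the first intervals of weight at most $\kappa^{-11}$. An interval $J=[a,b]$ of this tree is called
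\begin{itemize}
\item \emph{jumpy} if $|f(\gamma_b)-f(\gamma_a)|>\Gamma|J|$;
\item \emph{steep} if it is a leaf and $y=(\psi g)(\gamma_a)$ satisfies $\max_{t\in J}\sqrt{y^T\bar H(\gamma_t)y}>\frac34\Gamma$;
\item \emph{flagged} if it is steep or has a jumpy half.
\end{itemize}
A \emph{probe} draws $(\gamma,\tau,t)$ from the measure $\bar\omega^{-1}\omega(\gamma_t)\mathbf 1\{0\le t\le\tau\}\,dt\,d\Prob_0$ and queries $X=\gamma_t$. By Lemma~\ref{lem:flow}, this is a probability measure and $X\sim\pi$. The probe \emph{fails} if $t$ lies in a flagged interval, and \emph{passes} otherwise.

\begin{lemma}\label{lem:probe}
A probe can be carried out with $\bigO(\Lambda)$ queries. If it passes, then $\psi\alpha\le\Gamma$ at $X$. If it fails, $\bigO(\Lambda)$ more queries find $x'\in\D$ with $\|\nabla F(x')\|_{\bar H}>G$.
\end{lemma}

Finally we truncate the middle term of Lemma~\ref{lem:weak}. Put $\zeta=\min\{\psi',\Gamma\omega/\alpha^2\}$, with $\zeta=\psi'$ when $\alpha=0$, and define
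\[
Z_H=\psi\,g^THp+\zeta\|g\|_H^2-\lambda\psi\|g\|_H,\qquad U=\zeta\alpha^2+\psi\alpha(\beta+\lambda).
\]
At each point, one query determines $U$ and the convex function $H\mapsto Z_H$.

\begin{algorithm}[h]
\caption{Convex Cut}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Run $n$ independent probes, with points $X_1,\dots,X_n$.
\IF{some probe fails}
\STATE Find $x'$ as in Lemma~\ref{lem:probe} and return $\C=\{H\in\Hs:\|\nabla F(x')\|_H\le G\}$.
\ELSE
\STATE Return $\C=\Big\{H\in\Hs:\ \frac1n\sum_{i=1}^n\frac{\bar\omega}{\omega(X_i)}\big(Z_H-\frac\eta2U\big)(X_i)\le0.01\Big\}$.
\ENDIF
\end{algorithmic}
\end{algorithm}

The set $\C$ is closed and convex, and we may take $Q=\bigO(n\Lambda)=\bigO(m^2d^{3/2}\Lambda^6G/\epsilon)$. The next two theorems show that a cut keeps admissible fields and removes a field that makes no progress.

\begin{theorem}\label{thm:valid}
If $H\in\Hs$ is admissible and $H\preceq M\bar H$, then $\Prob(H\notin\C)\le\kappa^{-9}$.
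\end{theorem}

\begin{theorem}\label{thm:progress}
If $\E_\nu(c-F)_+\le W/100$, $\E_\pi(c-F)_+\le W/100$ and $\nu(\alpha\le1)\le1/2$, then $\Prob(\bar H\notin\C)\ge1/2$.
\end{theorem}

\section{Function Values Are Necessary}
The SQN methods of \cite{wang,fsqn,sw} use gradients only. No choice of damping, memory or stepsize lets such a method match Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d=2$, $R=30$, $x_0=0$ and $(L_0,L_1,G,\Delta)=(2,0,4,3)$, and let $\V$ consist of the constant matrices. There is $c_0>0$ such that the following holds for all large $\kappa$. Consider a randomized algorithm that observes all derivatives of $F$ of order at least one, but no values, and makes at most $c_0\sqrt\kappa$ queries in expectation. Then there are a smooth $F$ satisfying Assumptions~\ref{as:F} and~\ref{as:kappa} and an admissible $H\in\Hs$ with $\E\|\nabla F(\tilde x)\|_H\ge1/4$.
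\end{theorem}

On the same class, Algorithm~\ref{alg:main} reaches $1/5$ with $\bigO(\log^7\kappa)$ queries. The construction hides narrow rises from the gradient oracle, a device used in one dimension in \cite{cbs}.

\section{Conclusion}
In divergence form, $(L_0,L_1)$-smoothness is a convex constraint on a position-dependent preconditioner. This lets us learn the preconditioner by cuts while minimizing a non-convex function, at a query cost that is polylogarithmic in the conditioning and of lower order in $\epsilon$. Three questions remain open: a polynomial-time implementation, the optimal dependence on $m$, and a variance-reduced version with $\epsilon^{-3}$ single-sample evaluations.

\appendix

\section{Proof of Proposition~\ref{prop:ex}}
We have $\nabla F=D\Phi^T(\nabla h\circ\Phi)$, which gives $\|\nabla F\|_H=\|\nabla h\|\circ\Phi$. Let $j=|\det D\Phi|$. The change-of-variables formula for the divergence gives $\dv(jH\nabla F)=j\,(\tr\nabla^2h)\circ\Phi$. Hence
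\[
\dv(H\nabla F)=(\tr\nabla^2h)\circ\Phi-(\nabla\log j)^TH\nabla F\le d\ell_0+(d\ell_1+\ell_2)\|\nabla F\|_H .
\]
Let $s=\|\nabla h(\Phi(x))\|$ with $x\in\D$. A gradient step decreases $h$ by at least $s^2/(2\ell_0+2\ell_1s)$, and $h$ can decrease by at most $2\Delta$. So $s^2\le4\Delta(\ell_0+\ell_1s)$, which implies $s\le G$. \qed

\section{Proof of Theorem~\ref{thm:main}}
We use Theorems~\ref{thm:valid} and~\ref{thm:progress}, which are proved independently below. We also use two facts about a log-concave probability density.
\begin{itemize}
\item[(F1)] Every halfspace containing the barycenter has mass at least $1/e$ \cite[Lemma 5.12]{lv}. So a closed convex set that misses the barycenter has mass at most $1-1/e$.
\item[(F2)] A linear functional $Y$ that is nonnegative on the support has a log-concave law on $[0,\infty)$. Hence $\E Y^j\le j!\,(\E Y)^j$ \cite{bmp}, and $\E e^{Y/(2b)}\le2$ for every $b>0$ with $\E Y\le b$.
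\end{itemize}
The density of $\mu$ with respect to $\vol$ is log-concave, because $\|g\|_H$ is concave in $H$. It is at least $1$ on $\K$. Call a cut \emph{effective} if $H_k\notin\C$.

\begin{lemma}\label{lem:mu}
On every run, $\mu(\K)\le e^{1.2N}$ and there are at most $6N$ effective cuts. At the start of each iteration, $H\preceq MH_k$ for all $H\in\K$.
\end{lemma}

\begin{proof}
When $X$ is appended, $Y(H)=\|\nabla F(X)\|_H^2/\epsilon^2$ has mean at most $1$ under the normalized $\mu$. By (F2), the mass is multiplied by
\[
\E e^{\sqrt Y}\le e^{1/2}\,\E e^{Y/2}\le2\sqrt e<e^{1.2}.
\]
This happens at most $N$ times, which proves the first claim.

By (F1), an effective cut multiplies the mass by at most $1-1/e<e^{-0.45}$. At the start of each iteration, $\mu(\K)\ge\vol\K\ge e^{-N}$. So there are at most $1+2.2N/0.45\le6N$ effective cuts.

For the last claim, fix $H\in\K$, $x\in\X$ and $u\ne0$, and let $Y(H')=u^TH'(x)u$. The set $\frac12(H+\K)\subset\K$ has normalized mass at least $2^{-m}e^{-2.2N}$, and $Y\ge Y(H)/2$ on it. By (F2),
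\[
\frac{Y(H)}{4Y(H_k)}\le(m+1)\log2+2.2N\le3N.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
A field $E$ with $\|E\|\le\kappa^{-5}$ and $\|\partial_iE\|\le\kappa^{-5}$ for all $i$ is admissible.
\end{lemma}

\begin{proof}
We have $\dv(E\nabla F)=\sum_i(\partial_iE\,\nabla F)_i+\tr(E\nabla^2F)\le2d\kappa^{-4}\le L_0$. Also $\|\nabla F\|_E\le\kappa^{-3/2}\le G$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
We first count queries. Classify each iteration by the state at its start.
\begin{itemize}
\item[(i)] One of $\E_\nu(c-F)_+$ and $\E_\pi(c-F)_+$ exceeds $W/100$. Then $F(x_k)$ decreases by at least $W/200$ in conditional expectation. It never increases, and its total decrease is at most $\Delta$.
\item[(ii)] Case (i) fails and $\nu(\alpha\le1)>1/2$. Then a point is appended with probability at least $1/4$.
\item[(iii)] Both cases fail. By Theorem~\ref{thm:progress}, an effective cut occurs with probability at least $1/(2Q)$.
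\end{itemize}
Summing conditional expectations, the number $T$ of iterations satisfies
\[
\E T\le200\Delta/W+4N+12NQ .
\]
An iteration makes at most $3$ queries in conditional expectation. The query bound follows from \eqref{eq:params} and $NQ=\bigO(m^3d^{3/2}\Lambda^7G/\epsilon)$. The expected number of calls to Algorithm~\ref{alg:cut} is $\E T/Q\le200\kappa^5+16N\le\kappa^6$.

Now fix an admissible $H^*\in\Hs$ and let $\K^*=\frac12(H^*+\kappa^{-6}\Hs)\subset\Hs$. By Lemma~\ref{lem:small} and convexity, all its elements are admissible. They satisfy $H\succeq H^*/2$, and $\vol\K^*=(2\kappa^6)^{-m}\ge2e^{-N}$.

By Lemma~\ref{lem:mu} and Theorem~\ref{thm:valid}, each fixed $H\in\K^*$ is removed during the run with probability at most $\kappa^6\kappa^{-9}=\kappa^{-3}$. By Fubini's theorem and Markov's inequality, at least half the volume of $\K^*$ survives with probability at least $1-2\kappa^{-3}$.

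On this event $\vol\K\ge e^{-N}$ throughout, so the run ends with a full list $y_1,\dots,y_N$. The mass of the surviving part of $\K^*$ gives
\[
e^{-N}\exp\Big(\frac1{\sqrt2\,\epsilon}\sum_{j=1}^N\|\nabla F(y_j)\|_{H^*}\Big)\le\mu(\K)\le e^{1.2N}.
\]
So the average of $\|\nabla F(y_j)\|_{H^*}$ is at most $2.2\sqrt2\,\epsilon<3.2\epsilon$. Since $\|\nabla F\|_{H^*}\le\kappa^{3/2}$ on $\X$, the complementary event contributes at most $2\kappa^{-3/2}\le0.1\epsilon$ to the expectation. \qed

\section{Proofs of Lemmas~\ref{lem:weak}, \ref{lem:flow} and~\ref{lem:probe}}
\emph{Proof of Lemma~\ref{lem:weak}.}
The function $\psi\nu$ is nonnegative and Lipschitz. It vanishes outside $\D$, and in particular on $\partial\X$. Almost everywhere,
\[
\nabla(\psi\nu)=-\frac\epsilon W(\psi'g+\psi p)\,\nu .
\]
Multiply the first inequality of \eqref{eq:adm} by $W\psi\nu/\epsilon^2$ and integrate by parts. This gives
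\[
\E_\nu\big[\psi'\|g\|_H^2+\psi\,g^THp\big]\le\frac{L_0W}{\epsilon^2}\E_\nu\psi+\lambda\,\E_\nu\big[\psi\|g\|_H\big].
\]
The first term on the right is at most $0.002$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:flow}.}
Testing \eqref{eq:pde} against $\varphi\in C^1(\X)$ gives
\begin{equation}\label{eq:test}
\E_\nu\varphi-\E_{\nu_0}\varphi=\E_\nu[v^T\nabla\varphi].
\end{equation}
For $\varphi=\log\nu$ the right side is $-\E_\nu\beta^2$. We have $\nu\le\kappa^{8d}/|\X|$, and Jensen's inequality gives $\E_\nu\log\nu\ge-\log|\X|$. Hence $\E_\nu\beta^2\le8d\log\kappa$, and $\bar\omega\le d\Lambda$.

Let $\phi_t$ be the flow of $v$ and $A(t)=\E_\nu[\varphi\circ\phi_t]$. The flow is autonomous, so $\partial_t(\varphi\circ\phi_t)=v^T\nabla(\varphi\circ\phi_t)$. Applying \eqref{eq:test} to $\varphi\circ\phi_t$ gives $A(t)-A'(t)=\E_0\varphi(\gamma_t)$. Multiplying by $e^{-t}$ and integrating,
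\[
\E_\nu\varphi=\int_0^\infty e^{-t}\,\E_0\varphi(\gamma_t)\,dt .
\]
The right side equals both expressions in the lemma. This is an identity between measures, so it extends to bounded measurable $\varphi$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:probe}.}
The map $\psi g$ is Lipschitz with constant at most $(\kappa^2/W+2\kappa)/\epsilon\le2\kappa^7$. Also $\|v\|\le(W/\epsilon)\sqrt\kappa\,\beta\le\kappa^{5/2}\omega$. So along a leaf, $\psi g$ changes by at most $2\kappa^{-3/2}$ in Euclidean norm. In any of the norms given by $\bar H(\gamma_t)$, this is at most $2/\kappa\le\Gamma/4$.

It follows that $\psi\alpha\le\Gamma$ throughout a leaf that is not steep. This proves the claim about passing probes. In a steep leaf, the maximizing time gives a point $x'$ with $\psi\alpha>\Gamma/2$. Since $0<\psi\le2$ there, $x'\in\D$ and $\|\nabla F(x')\|_{\bar H}>\epsilon\Gamma/4=G$.

On a leaf that is not steep, $|D|\le\psi\alpha\beta\le\Gamma\omega$. Hence every jumpy leaf is steep. A jumpy interval that is not a leaf has a jumpy half. So from any flagged interval we reach a steep leaf by following jumpy halves.

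The oscillation of $f$ is at most $4\kappa^5$, so intervals of larger weight are not jumpy and need no query. Only $\bigO(\Lambda)$ levels of the tree remain. Both the probe and the search for $x'$ use $\bigO(1)$ queries per level. \qed

\section{Proofs of Theorems~\ref{thm:valid} and~\ref{thm:progress}}
Let $\theta=\eta/(2M)$. The choice of $n$ gives
\begin{equation}\label{eq:n}
\exp(-0.008\,\theta n/B)\le e^{-\Lambda}=\kappa^{-9},\qquad n\ge10^6\,\Gamma\bar\omega .
\end{equation}

\noindent\emph{Proof of Theorem~\ref{thm:valid}.}
If some probe fails, then $H\in\C$ by \eqref{eq:adm}. It remains to bound the probability that the average in Algorithm~\ref{alg:cut} exceeds $0.01$. We do so without conditioning on whether the probes pass.

By Cauchy--Schwarz and $H\preceq M\bar H$, we have $|Z_H|\le MU$. Admissibility gives $\psi\|g\|_H\le\Gamma$ everywhere, so also
\[
|Z_H|\le\Gamma(\sqrt M\beta+\lambda)+M\Gamma\omega\le3M\Gamma\omega .
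\]
The variables $Y_i=(\bar\omega Z_H/\omega)(X_i)$ are therefore independent with $|Y_i|\le B$. Since $\zeta\le\psi'$, Lemma~\ref{lem:weak} gives $\E Y_i=\E_\nu Z_H\le0.002$.

For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Take $u=\theta Y_i/B$, so that $u^2\le\theta^2|Y_i|/B$. Then
\[
\E\exp\Big(\frac\theta B\big(Y_i-\theta|Y_i|\big)\Big)\le\exp\Big(0.002\,\frac\theta B\Big).
\]
By Markov's inequality and \eqref{eq:n}, $\frac1n\sum_i(Y_i-\theta|Y_i|)\le0.01$ except with probability $\kappa^{-9}$. Finally $\theta|Z_H|\le\eta U/2$, so this average is at least the one in Algorithm~\ref{alg:cut}. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:progress}.}
Let $\rho$ be the probability that one probe fails. Any failure yields $\bar H\notin\C$. If $\rho>10^{-6}/(\Gamma\bar\omega)$, then by \eqref{eq:n} some probe fails with probability at least $1-1/e$. So we may assume
\begin{equation}\label{eq:rho}
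\Gamma\bar\omega\rho\le10^{-6}.
\end{equation}
For a function $\varphi$ on $\X$, define its mean over passing probes by
\[
\langle\varphi\rangle=\E\Big[\pass\,\frac{\bar\omega\,\varphi(X)}{\omega(X)}\Big]=\E_0\int_0^\tau\pass\,\varphi(\gamma_t)\,dt .
\]
If $\varphi\ge0$, then $\langle\varphi\rangle\le\E_\nu\varphi$. If $0\le\varphi\le1$, then $\langle\varphi\rangle\ge\E_\nu\varphi-\bar\omega\rho$. The first two hypotheses of the theorem say that $(z-1)_+$ has mean at most $0.01$ under both $\nu$ and $\pi$.

\emph{Step 1: a pointwise bound.} Let $q=\zeta\alpha^2=\min\{\psi'\alpha^2,\Gamma\omega\}$ and $b=2\lambda+\eta\beta$, so that $b\le\omega/2$. By definition,
\[
Z_{\bar H}-\eta U\ge D+\tfrac34q-\psi\alpha b .
\]
At a passing point with $z>0$, we claim that $\psi\alpha b\le q/2+2b^2/\psi'$. If $q=\psi'\alpha^2$, this is Young's inequality together with $\psi\le2$. If $q=\Gamma\omega$, it follows from $\psi\alpha\le\Gamma$ and $b\le\omega/2$. By \eqref{eq:psi}, every passing point satisfies
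\[
Z_{\bar H}-\eta U\ge D+\tfrac14q-\Lambda(1+z)(16\lambda^2+4\eta^2\beta^2),
\]
and the case $z=0$ is trivial. We have $\E_\nu(1+z)\le3$ and $\E_\nu[\beta^2(1+z)]\le\bar\omega\,\E_\pi(1+z)\le3d\Lambda$. So the last term has $\nu$-mean at most $48\Lambda\lambda^2+12d\Lambda^2\eta^2<10^{-4}$, and
\begin{equation}\label{eq:s1}
\langle Z_{\bar H}-\eta U\rangle\ge\langle D\rangle+\tfrac14\langle q\rangle-10^{-4}.
\end{equation}

\emph{Step 2: the term $\langle D\rangle$.} Let $\mathcal E$ be the event that the root $[0,\tau]$ is flagged. On $\mathcal E$ every time fails, so $\E_0[\tau\mathbf 1_{\mathcal E}]\le\bar\omega\rho\le10^{-6}$. Hence
\[
\Prob_0(\mathcal E)\le\Prob_0(\tau\le10^{-3})+10^3\cdot10^{-6}\le0.002 .
\]
Off $\mathcal E$, the failing times form a union of maximal flagged intervals with disjoint interiors. None of them is jumpy, because its parent is not flagged. The integral of $D$ over them is therefore at most $\Gamma$ times their total weight. The expected weight of the failing times is $\bar\omega\rho$, so
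\[
\langle D\rangle\ge\E_0\big[(f(\gamma_\tau)-f(\gamma_0))\mathbf 1_{\mathcal E^c}\big]-\Gamma\bar\omega\rho .
\]
Now $z(x_k)=1$, $\int_0^1\psi\ge1/4$ and $\psi\le2$. Therefore
\[
f(\gamma_\tau)-f(\gamma_0)\ge\tfrac14\mathbf 1\{z(\gamma_\tau)=0\}-2\big(z(\gamma_\tau)-1\big)_+-\frac{2\kappa}W\|\gamma_0-x_k\| .
\]
By Lemma~\ref{lem:flow}, $\gamma_\tau\sim\nu$. By \eqref{eq:nu0}, the last term has mean at most $2/\kappa\le0.002$. Using \eqref{eq:rho},
\begin{equation}\label{eq:s2}
\langle D\rangle\ge\tfrac14\nu(z=0)-0.0005-0.02-0.002-10^{-6}\ge\tfrac14\nu(z=0)-0.023 .
\end{equation}

\emph{Step 3: the term $\langle q\rangle$.} By \eqref{eq:psi}, $q\ge1/2$ on $\{0<z\le2,\ \alpha>1\}$. So
\[
\langle q\rangle\ge\tfrac12\,\nu(0<z\le2,\ \alpha>1)-10^{-6}.
\]
Also $\nu(\alpha>1)\ge1/2$ and $\nu(z>2)\le0.01$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives
\begin{equation}\label{eq:s3}
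\langle Z_{\bar H}-\eta U\rangle\ge\tfrac18\,\nu(z\le2,\ \alpha>1)-0.024\ge0.037 .
\end{equation}

\emph{Step 4: concentration.} For probe $i$, let $Y_i=\pass\,\frac{\bar\omega}\omega(Z_{\bar H}-\frac\eta2U)$, evaluated at $X_i$. We have $|Z_{\bar H}|\le U$, and $U\le2\Gamma\omega$ at passing points. Hence $|Y_i|\le2\cdot\pass\,\bar\omega U/\omega\le B$. Since $2\theta\le\eta/2$, \eqref{eq:s3} gives $\E Y_i-\theta\,\E|Y_i|\ge0.037$. From $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain
\[
\E\exp(-\theta Y_i/B)\le\exp(-0.037\,\theta/B).
\]
By Markov's inequality and \eqref{eq:n}, $\frac1n\sum_iY_i\ge0.029$ except with probability $\kappa^{-9}$. On this event either some probe fails, or the average in Algorithm~\ref{alg:cut} at $\bar H$ equals $\frac1n\sum_iY_i>0.01$. In both cases $\bar H\notin\C$. \qed

\section{Proofs of Corollaries~\ref{cor:analytic} and~\ref{cor:stoch}}
\emph{Proof of Corollary~\ref{cor:analytic}.}
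Let $\V$ consist of the symmetric matrices whose entries are polynomials of degree at most $r$ in each variable. The tensor Chebyshev coefficients of $H$ on $[-R,R]^d$ decay geometrically, at a rate depending only on $d$ and $\varrho$ (see \cite{tref}). So for some $r=\bigO_{d,\varrho}(\log\kappa)$, the truncated series $\tilde H\in\V$ and its first derivatives are within $\kappa^{-5}/2$ of those of $H$.

The field $E=\tilde H-H+\frac12\kappa^{-5}I$ is positive semidefinite, and it is admissible by Lemma~\ref{lem:small}. Hence
\[
H'=\tfrac12(H+E)=\tfrac12\tilde H+\tfrac14\kappa^{-5}I
\]
is admissible, lies in $\Hs$, and satisfies $H\preceq2H'$. Theorem~\ref{thm:main} applied to $H'$ gives the bound $4\sqrt2\,\epsilon\le6\epsilon$. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:stoch}.}
Let $F_{\mathcal S}$ be the batch average. The mean of $s$ independent centered vectors of norm at most $\sigma$ has norm above $t$ with probability at most $2e^{-st^2/(2\sigma^2)}$ \cite{pinelis}. The functions $F_{\mathcal S}-F$ and $\|\nabla F_{\mathcal S}-\nabla F\|_H^2$ are $\kappa^{\bigO(1)}$-Lipschitz on $\X$. Take a union bound over nets of $\X$ and $\D$ of size $\kappa^{\bigO(d)}$. For the stated batch size, with probability at least $1-\kappa^{-3}$,
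\[
\sup_\X|F_{\mathcal S}-F|\le\Delta/8,\qquad\sup_\D\|\nabla F_{\mathcal S}-\nabla F\|_H\le\epsilon .
\]
On this event $F_{\mathcal S}$ satisfies Assumption~\ref{as:F} with $3\Delta/4$, and its corresponding sublevel set lies in $\D$. On $\D$ we have $\|\nabla l\|_H\le\|\nabla F_{\mathcal S}\|_H+2\sigma$ and $\|\nabla F_{\mathcal S}\|_H\le G+\sigma$. Averaging the sample-wise condition shows that $H$ is admissible for $F_{\mathcal S}$ with the stated constants. Theorem~\ref{thm:main} and the triangle inequality finish the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Write $x=(u,v)$. Let $\chi$ be a smooth probability density supported in $[0,1]$, and let $\delta=C/\sqrt\kappa$. Draw $s\in\{-1,1\}$ and $a\in[0,1]$ independently and uniformly. Define a staircase by $S(0)=0$ and
\[
S'(b)=\sum_{j\in\mathbb Z}\delta^{-1}\chi\big((b-a-j)/\delta\big).
\]
It is nondecreasing and $S(b+1)=S(b)+1$, so $|S(b)-b|\le1$. Set
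\[
F_0=-u+\tfrac12v^2+\tfrac14\sqrt{1+u^2},\qquad F=F_0+S(b),\qquad b=u-sv .
\]
Equivalently,
\[
F=\tfrac12(v-s)^2+\tfrac14\sqrt{1+u^2}-\tfrac12+\big(S(b)-b\big).
\]
Thus $F(0)=1/4$ and $F\ge-5/4$. Moreover, $F<F(0)+3$ forces $|u|<19$ and $|v-s|<3$. So Assumption~\ref{as:F} holds. For a large enough constant $C$ and large $\kappa$, we have $\|\nabla F\|,\|\nabla^2F\|\le\kappa$ on $\X$.

Let $w=(s,1)$ and $H=ww^T$. Since $b$ is constant along $w$,
\[
\partial_wF=v-s+\frac{su}{4\sqrt{1+u^2}},\qquad\dv(H\nabla F)=\partial_w^2F\le\frac54 .
\]
Hence $H$ is admissible, and $\|\nabla F\|_H=|\partial_wF|\ge|v-s|-1/4$.

Outside the strips $\{b\in a+[0,\delta]+\mathbb Z\}$, all derivatives of $F$ and $F_0$ agree. Run the algorithm on $F_0$ with the same random seed, for at most $n_0=\lfloor1/(12\delta)\rfloor$ queries. Let $(\hat u,\hat v)$ be its output, or $0$ if it has not stopped. This run is independent of $(s,a)$. So it meets a strip with probability at most $n_0\delta\le1/12$, and $|\hat v-s|\ge1$ with probability at least $1/2$.

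Choose $c_0$ so that $c_0\sqrt\kappa\le n_0/12$. The run on $F$ then exceeds $n_0$ queries with probability at most $1/12$. With probability at least $\frac12-\frac16=\frac13$, the two outputs coincide and $|\hat v-s|\ge1$. Therefore $\E\|\nabla F(\tilde x)\|_H\ge\frac13\cdot\frac34=\frac14$ on average over $(s,a)$, and hence for some choice of $(s,a)$. \qed

\end{document}
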